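# A short proof of third order convergence for an ODE approximation of the underdamped Langevin diffusion

Claude

*Autonomous unpublished manuscript*

*Finite time horizons and potentials with Lipschitz gradient and Hessian*

## Introduction

Consider the position and velocity $Q,P\in\mathbb R^d$ of a particle governed by the underdamped Langevin equation

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-\nu P_t\,dt+\sigma\,dW_t. \tag{1}$$

Here $f=-\nabla U$, the constants $\nu,\sigma$ are positive and $W$ is a standard Brownian motion in $\mathbb R^d$.

Foster [1] approximates (1) on $[0,T]$ by the ODE

$$d\widehat Q_t=\widehat P_t\,dt,\qquad d\widehat P_t=f(\widehat Q_t)\,dt-\nu\widehat P_t\,dt+\sigma\,d\widehat W_t, \tag{2}$$

where $\widehat W$ has three linear pieces in each step of length $h=T/N$. His main theorem states that the $L^2(\mathbb P)$ error at time $T$ is $O(h^3)$ when $f,f',f''$ are bounded and Lipschitz. We give a short proof under a weaker hypothesis, which is in force throughout.

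**Assumption.** The function $f$ is differentiable, and $f$ and $f'$ are globally Lipschitz.

The proof has three steps:

1. Observe that $W-\widehat W$ and its first two time integrals vanish on the grid.
2. Subtract multiples of these three processes from the error. This leaves the error unchanged on the grid, and the result solves a linear ODE.
3. Split the forcing of this ODE into a conditionally centred term of size $h^{5/2}$ and a term of size $h^3$. Both integrate to $O(h^3)$, so Grönwall's inequality finishes the proof.

The same ODE gives the other two convergence results of [1], namely the weak rate and the one-step estimate.

The argument sketched in [1] Taylor expands both solutions, compares their iterated integrals and passes from local to global errors. The closest detailed analysis that we know is that of the shifted ODE in [2], which also rests on Taylor expansions (see also the thesis [3], and [4] for a fully discrete method). The general framework of [5] combines such expansions with the mean-square convergence theorem of [6]. Our proof needs no stochastic Taylor expansion, Itô calculus or general convergence theorem. The papers [2, 4] also obtain bounds that are uniform in time and explicit in $d$ for strongly convex $U$, which we do not attempt.

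The individual tools are familiar. Subtracting additive noise is the simplest case of the Doss–Sussmann transformation [7], and subtracting its integrals is the corrector idea of averaging theory [8]. Averaged Hessians are standard in coupling arguments [9]. Separating a centred error from a smaller remainder is the principle behind [6, 10], and straight-line prediction of the position appears, for example, in [11]. Our contribution is to combine them through the change of variables (6) below.

**Notation.** A *step* is an interval $[s,t]=[nh,(n+1)h]$ with $0\le n<N$. We write $W_{s,u}=W_u-W_s$ and let $(\mathcal F_u)$ be the filtration of $W$. Euclidean and operator norms are denoted by $|\cdot|$, and the $L^m(\mathbb P)$ norm by $\|\cdot\|_m$ for $1\le m<\infty$. The symbol $\lesssim$ hides a constant depending only on $T,d,\nu,\sigma,f$ and $m$. In particular $h\lesssim1$.

## The piecewise linear path and its time integrals

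Fix a step $[s,t]$. For $u\in[s,t]$, put $\tau=(u-s)/h$ and define the Brownian bridge and its two time areas by

$$Y_u:=W_{s,u}-\tau W_{s,t},\qquad H:=\frac1h\int_s^tY_u\,du,\qquad K:=\frac1h\int_s^t\Big(\frac12-\tau\Big)Y_u\,du.$$

Let $A=\frac12-\frac1{2\sqrt5}$. Let $\phi$ and $\psi$ be the piecewise linear functions with knots $0,A,1-A,1$, at which $\phi$ takes the values $0,1,1,0$ and $\psi$ takes the values $0,1,-1,0$. The path of [1] is

$$\widehat W_u:=W_s+\tau W_{s,t}+\frac{H\phi(\tau)+6K\psi(\tau)}{1-A}. \tag{3}$$

Indeed, its values at the two interior knots have half-sum $W_s+\frac12W_{s,t}+\frac{H}{1-A}$ and half-difference $\frac{6K}{1-A}-\frac12(1-2A)W_{s,t}$, as prescribed there.

On the same step, define

$$D_u:=W_u-\widehat W_u,\qquad I_u:=\int_s^uD_r\,dr,\qquad J_u:=\int_s^uI_r\,dr.$$

Part (a) of the next result restates the area matching property from [1].

**Theorem 1 (Time integrals of the noise error).** *On every step $[s,t]$, and for $u\in[s,t]$:*

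*(a) $D$, $I$ and $J$ vanish at $s$ and at $t$.*

*(b) $(D_u,I_u,J_u)$ has mean zero, is $\mathcal F_t$-measurable and is independent of $\mathcal F_s$.*

*(c) $\|D_u\|_m\lesssim h^{1/2}$, $\ \|I_u\|_m\lesssim h^{3/2}$ and $\|J_u\|_m\lesssim h^{5/2}$.*

**Proof.** By (3),

$$D_u=Y_u-\frac{H\phi(\tau)+6K\psi(\tau)}{1-A}.$$

This is linear in the increments $(W_{s,r})_{r\in[s,t]}$, which gives (b). Since $\|W_{s,r}\|_m\lesssim h^{1/2}$, Minkowski's inequality gives (c).

Clearly $D_s=D_t=I_s=J_s=0$. As $\phi$ is even and $\psi$ is odd about $\frac12$, we have $\int_0^1\psi\,d\tau=\int_0^1(\frac12-\tau)\phi\,d\tau=0$. Moreover,

$$\int_0^1\phi\,d\tau=1-A,\qquad\int_0^1\Big(\frac12-\tau\Big)\psi\,d\tau=\frac{1-A}6.$$

The first integral is the area of a trapezium. The second comes from two triangles of area $\frac14$, whose centroids lie at horizontal distance $\frac{1-A}3$ from $\frac12$.

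By the definitions of $H$ and $K$, it follows that $D$ integrates to zero against $1$ and $\frac12-\tau$, and so against every affine function. Hence $I_t=\int_s^tD_u\,du=0$ and $J_t=\int_s^t(t-u)D_u\,du=0$. $\square$

## Convergence of the ODE approximation

Set $X=(Q,P)$, $\widehat X=(\widehat Q,\widehat P)$ and

$$b(q,p):=\begin{pmatrix}p\\ f(q)-\nu p\end{pmatrix},\qquad S:=\sigma\begin{pmatrix}0\\ \mathrm{Id}\end{pmatrix}.$$

Then (1) and (2) become

$$X_u=X_0+\int_0^ub(X_r)\,dr+SW_u,\qquad\widehat X_u=\widehat X_0+\int_0^ub(\widehat X_r)\,dr+S\widehat W_u. \tag{4}$$

Since $b$ is Lipschitz, both equations have unique solutions path by path. At a grid point $s$, both $X_s$ and $\widehat X_s$ are $\mathcal F_s$-measurable.

The pair of initial values is always independent of $W$, and we write $R:=1+|X_0|+|\widehat X_0|$. In Theorems 2 and 3, the initial values are deterministic.

**Theorem 2 (Positions are nearly straight over a step).** *For $u$ in a step $[s,t]$,*

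$$\|X_u\|_m\lesssim R,\qquad\|Q_u-Q_s-(u-s)P_s\|_m\lesssim Rh^{3/2}.$$

*The same bounds hold for $\widehat X=(\widehat Q,\widehat P)$.*

**Proof.** We have $|b(x)|\lesssim1+|x|$, so Grönwall's inequality applied to (4) gives

$$|X_u|\lesssim R+|W_u|+\int_0^u|W_r|\,dr.$$

Taking norms proves the first bound. Returning to (4), we get $\|P_r-P_s\|_m\lesssim Rh+h^{1/2}\lesssim Rh^{1/2}$ for $r\in[s,t]$. Integrating over $r\in[s,u]$ proves the second.

This argument used only $\|W_r\|_m\lesssim1$ and $\|W_{s,r}\|_m\lesssim h^{1/2}$. By Theorem 1, these also hold for $\widehat W=W-D$. $\square$

To compare the two solutions, define

$$M(q,\widehat q\,):=\begin{pmatrix}0&\mathrm{Id}\\ \int_0^1f'\big(\theta q+(1-\theta)\widehat q\,\big)\,d\theta&-\nu\,\mathrm{Id}\end{pmatrix},\qquad M_u:=M(Q_u,\widehat Q_u).$$

By our assumption on $f$, the function $M$ is bounded and Lipschitz. For $u$ in a step $[s,t]$, we have

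$$b(X_u)-b(\widehat X_u)=M_u(X_u-\widehat X_u),\qquad M_uS=M_sS. \tag{5}$$

The first identity is the fundamental theorem of calculus. The second holds because the second block column of $M$ is constant.

On each step, define the *corrected error*

$$Z_u:=X_u-\widehat X_u-SD_u-M_sSI_u-M_s^2SJ_u. \tag{6}$$

By Theorem 1(a), $Z$ is a continuous process on $[0,T]$ that equals $X-\widehat X$ at every grid point.

**Theorem 3 (A linear ODE for the corrected error).** *Inside each step $[s,t]$,*

$$Z_u'=M_uZ_u+G_u+\rho_u, \tag{7}$$

*where $G_u$ is $\mathcal F_t$-measurable and*

$$\mathbb E[G_u\mid\mathcal F_s]=0,\qquad\|G_u\|_2\lesssim Rh^{5/2},\qquad\|\rho_u\|_2\lesssim Rh^3.$$

**Proof.** By (4) and (5), the derivative of $X-\widehat X-SD$ is $M_u(X_u-\widehat X_u)$. Therefore

$$\begin{aligned}Z_u'&=M_u\big(Z_u+SD_u+M_sSI_u+M_s^2SJ_u\big)-M_sSD_u-M_s^2SI_u\\&=M_uZ_u+(M_u-M_s)M_sSI_u+M_uM_s^2SJ_u,\end{aligned}$$

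where the terms containing $D_u$ cancel by (5).

Now predict $M_u$ by moving both particles in straight lines from time $s$:

$$\overline M_u:=M\big(Q_s+(u-s)P_s,\ \widehat Q_s+(u-s)\widehat P_s\big).$$

Then (7) holds with

$$\begin{aligned}G_u&:=(\overline M_u-M_s)M_sSI_u+\overline M_uM_s^2SJ_u,\\ \rho_u&:=(M_u-\overline M_u)\big(M_sSI_u+M_s^2SJ_u\big).\end{aligned}$$

The matrices $M_s$ and $\overline M_u$ are bounded and $\mathcal F_s$-measurable. So by Theorem 1(b), $G_u$ is $\mathcal F_t$-measurable and $\mathbb E[G_u\mid\mathcal F_s]=0$.

As $M$ is Lipschitz, Theorem 2 gives $\|\overline M_u-M_s\|_4\lesssim Rh$ and $\|M_u-\overline M_u\|_4\lesssim Rh^{3/2}$. By Hölder's inequality and Theorem 1(c),

$$\|G_u\|_2\lesssim Rh\cdot h^{3/2}+h^{5/2}\lesssim Rh^{5/2},\qquad\|\rho_u\|_2\lesssim Rh^{3/2}\big(h^{3/2}+h^{5/2}\big)\lesssim Rh^3.\qquad\square$$

We can now prove the main theorem.

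**Theorem 4 (Strong order three).** *Suppose that $f$ and $f'$ are globally Lipschitz, and that $X_0=\widehat X_0$ is square integrable and independent of $W$. There is a constant $C$, depending only on $T,d,\nu,\sigma,f$, such that for every $N\ge1$ and $h=T/N$,*

$$\max_{0\le n\le N}\left\|\begin{pmatrix}Q_{nh}\\P_{nh}\end{pmatrix}-\begin{pmatrix}\widehat Q_{nh}\\\widehat P_{nh}\end{pmatrix}\right\|_2\le C\big(1+\|X_0\|_2\big)h^3.$$

**Proof.** By conditioning, we may take $X_0$ to be deterministic. Split $\int_0^uG_r\,dr$ at the grid points. By Theorem 3, this gives at most $N$ martingale differences, each with $L^2(\mathbb P)$ norm $\lesssim Rh^{7/2}$. They are orthogonal, so

$$\Big\|\int_0^uG_r\,dr\Big\|_2\lesssim\sqrt N\,Rh^{7/2}\lesssim Rh^3.$$

Integrating (7) from $Z_0=0$ now yields

$$\|Z_u\|_2\lesssim\int_0^u\|Z_r\|_2\,dr+Rh^3,\qquad u\in[0,T].$$

The function $u\mapsto\|Z_u\|_2$ is bounded by Theorems 1 and 2, so Grönwall's inequality gives $\|Z_u\|_2\lesssim Rh^3$. On the grid, $Z=X-\widehat X$. $\square$

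The remaining two convergence results of [1] follow quickly.

**Theorem 5 (Weak order three).** *In the setting of Theorem 4, let $p$ be a polynomial on $\mathbb R^{2d}$ of degree $k\ge1$, and suppose that $\mathbb E|X_0|^k<\infty$. There is a constant $C_p$, independent of $N$, such that*

$$\big|\mathbb E[p(X_T)]-\mathbb E[p(\widehat X_T)]\big|\le C_ph^3.$$

**Proof.** For some constant $c_p$, we have $|p(x)-p(y)|\le c_p(1+|x|+|y|)^{k-1}|x-y|$. If $X_0$ is deterministic, then the Cauchy–Schwarz inequality and Theorems 2 and 4 give

$$\mathbb E\big|p(X_T)-p(\widehat X_T)\big|\lesssim c_pR^{k-1}\cdot Rh^3.$$

In general, condition on $X_0$ and use $\mathbb E[R^k]<\infty$. $\square$

**Theorem 6 (One-step estimate).** *Suppose that $f$ and $f'$ are globally Lipschitz, and that $(X_0,\widehat X_0)$ is square integrable and independent of $W$. The two initial values may differ. There are constants $C_1,C_2$, depending only on $T,d,\nu,\sigma,f$, such that on every step $[s,t]$,*

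$$\mathbb E|X_t-\widehat X_t|^2\le(1+C_1h)\,\mathbb E|X_s-\widehat X_s|^2+C_2\,\mathbb E[R^2]\,h^7.$$

**Proof.** Again we may take the initial values to be deterministic. Grönwall's inequality applied to (7) gives $\|Z_u\|_2\lesssim\|Z_s\|_2+Rh^{7/2}$ on $[s,t]$. Write $Z_t=Z_s+\xi+\eta$, where $\xi=\int_s^tG_u\,du$ and $\eta=\int_s^t(M_uZ_u+\rho_u)\,du$. Then

$$\|\xi\|_2\lesssim Rh^{7/2},\qquad\|\eta\|_2\lesssim h\|Z_s\|_2+Rh^4.$$

Since $Z_s$ is $\mathcal F_s$-measurable, it is orthogonal to $\xi$. By Young's inequality,

$$\|Z_t\|_2^2\le(1+h)\big(\|Z_s\|_2^2+\|\xi\|_2^2\big)+\big(1+h^{-1}\big)\|\eta\|_2^2\le(1+C_1h)\|Z_s\|_2^2+C_2R^2h^7.\qquad\square$$

**Remark.** This section uses $\widehat W$ only through Theorem 1, whose proof works for every $A\in(0,\frac12)$. The particular value of $A$ in [1] is therefore not needed for third order convergence.

One may also take $A=0$, with $\phi=1$ and $\psi=1-2\tau$ on $(0,1)$ and both functions zero at the endpoints. The path then has jumps, and (4) defines the shifted ODE of [2]. The proofs still apply because $X-\widehat X-SD$ remains absolutely continuous. So on a fixed time interval, the shifted ODE has strong order three whenever $\nabla U$ and $\nabla^2U$ are Lipschitz. With this smoothness, the long-time bounds of [2] have order $\frac52$.

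## Future work

- For strongly convex $U$, can (7) be combined with contractivity to give order three uniformly in time, assuming only a Lipschitz gradient and Hessian?
- Our results concern the exact solution of (2). Is there a version of (6) for fully discrete methods, such as the one in [4]?
- Can the argument handle forces of superlinear growth? The double-well example in [1] lies outside both our assumption and the one made there.
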